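\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\dgw}{d_{\mathrm{GW}}}
\newcommand{\dqgw}{d_{\mathrm{qGW}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Quantized Gromov-Wasserstein Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantized Gromov-Wasserstein (qGW) algorithm of Chowdhury, Miller and Needham matches two partitioned metric measure spaces by aligning block representatives and then filling in the blocks. Its main guarantee bounds the error by $2(q_X+q_Y)+8\epsilon$, where $q_X,q_Y$ are the quantized eccentricities of the partitions and $\epsilon$ bounds the block diameters. We prove this in a few lines, using only the triangle inequality and Minkowski's inequality. The argument gives the stronger bound $4(q_X+q_Y)\le 8\epsilon$, whose constants are optimal. We also give a short proof of the triangle inequality for the qGW distance. The original claim that this distance is a metric requires a corrected notion of isomorphism, which we supply.
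\end{abstract}

\section{Introduction}

Point clouds and networks often come with distances but without a common coordinate system. The Gromov-Wasserstein (GW) distance \cite{memoli} compares two such datasets by searching for a coupling of their points that distorts distances as little as possible. This search is a nonconvex quadratic program, so large instances are commonly handled by partitioning each space and matching the parts first \cite{mrec,xu}.

Chowdhury, Miller and Needham \cite{cmn} formalized this strategy in their quantized Gromov-Wasserstein (qGW) distance and algorithm. Their theory culminates in the following guarantee \cite[Theorem 6]{cmn}, which we take as their main theorem. If all blocks of the partitions $\mcP_X,\mcP_Y$ have diameter at most $\epsilon$, then the value $\delta$ returned by the algorithm satisfies
\begin{equation}\label{eqn:original}
|\dgw(X,Y)-\delta|\le 2\bigl(q(\mcP_X)+q(\mcP_Y)\bigr)+8\epsilon .
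\end{equation}
Here $q$ is the root mean square distance from a point to the representative of its block. In this paper we derive \eqref{eqn:original} from one observation: rounding points to their representatives changes the GW objective by a uniformly small amount, and the algorithm minimizes the rounded objective. Our contributions are as follows:
\begin{enumerate}
\item we give a short proof of \eqref{eqn:original} in a stronger form (Theorem \ref{thm:main}); the whole proof is Appendix \ref{app:main}, and it uses no other theorem or lemma from this paper or from \cite{cmn};
\item we treat the other two theorems of \cite{cmn}: the comparison of a pair of spaces with their quantizations (Theorem \ref{thm:coarse}), and the metric property, which fails as originally worded and which we prove in corrected form (Theorem \ref{thm:metric});
\item we show that the constants produced by the short proof cannot be lowered (Proposition \ref{prop:sharp}).
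\end{enumerate}

\section{Quantized Gromov-Wasserstein: Distance and Algorithm}

\subsection{Distances Between Partitioned Spaces}

\paragraph{Gromov-Wasserstein Distance.}
Throughout, an \emph{mm-space} $(X,d_X,\mu_X)$ is a finite metric space with a probability measure. We write $\mcC(\mu_X,\mu_Y)$ for the set of \emph{couplings}, that is, measures on $X\times Y$ with marginals $\mu_X$ and $\mu_Y$. For a coupling $\pi$, let $\|\cdot\|_\pi$ be the $L^2(\pi\otimes\pi)$ norm on functions of two pairs $(x,y),(x',y')$. Set
\[
D(\pi):=\bigl\|d_X(x,x')-d_Y(y,y')\bigr\|_\pi,
\qquad
\dgw(X,Y):=\min_{\pi\in\mcC(\mu_X,\mu_Y)}D(\pi).
\]
Thus $D(\pi)^2$ is the GW loss of \cite{cmn}. A minimizer is called \emph{optimal}.

\paragraph{Pointed Partitions and Block Couplings.}
An \emph{$m$-pointed mm-space} $(X,\mcP_X)$ is an mm-space partitioned into \emph{blocks} $U^1,\dots,U^m$, each with a \emph{representative} $x^i\in U^i$. We write $\mu_{U^i}$ for $\mu_X$ conditioned on $U^i$; as in \cite{cmn}, this presupposes that blocks have positive mass. Let $\hat x$ denote the representative of the block containing $x$. The representatives form an mm-space $X^m$, with the metric $d_X$ and the pushforward $\mu_{\mcP_X}$ of $\mu_X$ under $x\mapsto\hat x$. For a second space $(Y,\mcP_Y)$, blocks and representatives are written $V^j$ and $y^j$.

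The \emph{projection} $\hat\pi$ of a coupling $\pi\in\mcC(\mu_X,\mu_Y)$ is its pushforward under $(x,y)\mapsto(\hat x,\hat y)$. It belongs to $\mcC(\mu_{\mcP_X},\mu_{\mcP_Y})$, and $\hat\pi(x^i,y^j)=\pi(U^i\times V^j)$.

A \emph{local coupling} of $U^i$ and $V^j$ is an element of $\mcC(\mu_{U^i},\mu_{V^j})$, viewed as a measure on $X\times Y$. A \emph{block coupling} is a measure
\begin{equation}\label{eqn:block}
\mu=\sum_{i,j}\mu_m(x^i,y^j)\,\mu_{ij},
\qquad \mu_m\in\mcC(\mu_{\mcP_X},\mu_{\mcP_Y}),\quad \mu_{ij}\in\mcC(\mu_{U^i},\mu_{V^j}).
\end{equation}
Its first marginal is $\sum_i\mu_X(U^i)\mu_{U^i}=\mu_X$, and likewise its second is $\mu_Y$, so it is a coupling. Since $\mu_{ij}$ is a probability measure on $U^i\times V^j$, we have $\hat\mu=\mu_m$.

\paragraph{The Quantized Gromov-Wasserstein Metric.}
The rest of this subsection is not needed for the error bound. Call a local coupling \emph{anchored} if it gives positive mass to the pair of representatives. A \emph{quantization coupling} is a block coupling in which every $\mu_{ij}$ is anchored, and \cite{cmn} defines
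\[
\dqgw\bigl((X,\mcP_X),(Y,\mcP_Y)\bigr):=\inf\{D(\mu):\mu\text{ is a quantization coupling}\}.
\]
Such couplings exist exactly when all representatives have positive mass, which we assume whenever $\dqgw$ is discussed.

The \emph{gluing} of measures $\alpha$ on $X\times Y$ and $\beta$ on $Y\times Z$ is
\[
(\alpha*\beta)(x,z):=\sum_{y:\,\mu_Y(y)>0}\frac{\alpha(x,y)\,\beta(y,z)}{\mu_Y(y)} .
\]
Summing over $z$ or over $x$ shows that $*$ maps $\mcC(\mu_X,\mu_Y)\times\mcC(\mu_Y,\mu_Z)$ into $\mcC(\mu_X,\mu_Z)$.

\begin{proposition}\label{prop:glue}
The gluing of two quantization couplings is a quantization coupling.
\end{proposition}

This fact is the subject of a long computation in \cite{cmn}. Because $*$ is bilinear, it is enough to glue one local coupling to another, and the weights in \eqref{eqn:block} never have to be calculated; see Appendix \ref{app:glue}.

A \emph{block isomorphism} is a measure-preserving bijective isometry that maps each block onto a block.

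\begin{theorem}\label{thm:metric}
The function $\dqgw$ is a pseudometric on $m$-pointed mm-spaces. Two fully supported spaces are at distance zero if and only if they are block isomorphic. Hence $\dqgw$ is a metric on block isomorphism classes of fully supported $m$-pointed mm-spaces.
\end{theorem}

The proof is in Appendix \ref{app:metric}. In \cite[Theorem 2]{cmn}, isomorphisms are instead required to preserve the set of representatives. With that definition the statement is false, as we show in Section \ref{sec:examples}.

\subsection{The Quantized Gromov-Wasserstein Algorithm}

The algorithm of \cite{cmn} builds one particular block coupling.
\begin{enumerate}
\item \textbf{Global Alignment:} choose an optimal coupling $\mu_m$ of $X^m$ and $Y^m$.
\item \textbf{Local Alignment:} for each $i,j$, choose a local coupling $\mu_{ij}$ that minimizes the mean of $\bigl(d_X(x,x^i)-d_Y(y,y^j)\bigr)^2$.
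\item \textbf{Output:} form $\mu$ by \eqref{eqn:block}, and return $\delta=\delta((X,\mcP_X),(Y,\mcP_Y)):=D(\mu)$.
\end{enumerate}
The error bound will use only that $\mu$ is a coupling whose projection $\hat\mu=\mu_m$ is optimal.

\subsection{Related Work}

The only earlier proof of \eqref{eqn:original} that we know is the one in \cite{cmn}. It has three stages. First, it introduces an auxiliary loss in which each distance is replaced by a three-step path through representatives, at a cost of $6\epsilon$. Second, it lifts the coupling to $X\times Y\times X^m\times Y^m$ and splits the auxiliary loss into one global and two local terms, at a cost of $2\epsilon$. Third, it compares $\dgw(X^m,Y^m)$ with $\dgw(X,Y)$, using a separate bound on $\dgw(X,X^m)$ and the triangle inequality for $\dgw$, which rests on the gluing lemma \cite[Lemma 7.6]{villani}. We replace all three stages by one inequality, used twice.

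The closest earlier argument is that of Blumberg, Carri\`ere, Mandell, Rabad\'an and Villar \cite[Section 3.2]{mrec}, in the Gromov-Hausdorff setting. They show that lifting a correspondence from representatives to clusters of radius $r$ raises its maximal distortion by at most $4r$. Our inequality \eqref{eqn:round} is a two-sided $L^2$ version of their estimate. Its ingredients are also standard: the triangle inequality followed by Minkowski's inequality gives M\'emoli's comparison of the GW and Wasserstein distances \cite{memoli}, as well as \cite[Lemma 4]{cmn} and a recent quantization bound of Beier and Eckstein \cite[Proposition 4.1]{be}. The approximation of an mm-space by a few points was studied earlier in \cite{mss}, and Gerber and Maggioni \cite{gm} project optimal plans to a coarse scale in classical optimal transport. What we add is the observation that this estimate, applied to every coupling, is already the entire proof of \eqref{eqn:original} and gives the best constants.

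Block couplings are the bicausal couplings of the two-step processes $(\hat x,x)$ and $(\hat y,y)$, and the stability of bicausal couplings under gluing is familiar from adapted optimal transport \cite{bbp,pp}. The outline of our proof of Theorem \ref{thm:metric}, namely gluing for the triangle inequality and a support argument for distance zero, follows \cite{memoli} and \cite{cmn}.

\section{Theoretical Error Bounds}

\paragraph{Quantized Eccentricity.}
The \emph{quantized eccentricity} $q(\mcP_X)\ge0$ of \cite{cmn} is given by
\begin{equation}\label{eqn:ecc}
q(\mcP_X)^2:=\sum_i\mu_X(U^i)\sum_{x\in U^i}d_X(x,x^i)^2\mu_{U^i}(x)=\sum_{x\in X}d_X(x,\hat x)^2\mu_X(x).
\end{equation}
Its minimum over the $m$-pointed partitions of $X$ is denoted $q_m(X)$.

\paragraph{Error Bound for the qGW Algorithm.}

\begin{theorem}\label{thm:main}
Let $(X,\mcP_X)$ and $(Y,\mcP_Y)$ be $m$-pointed mm-spaces, and let $\mu\in\mcC(\mu_X,\mu_Y)$ be any coupling whose projection is an optimal coupling of $X^m$ and $Y^m$. Then
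\[
0\le D(\mu)-\dgw(X,Y)\le4\bigl(q(\mcP_X)+q(\mcP_Y)\bigr).
\]
In particular, if all blocks have diameter at most $\epsilon$, then every output $\delta$ of the qGW algorithm satisfies
\[
|\dgw(X,Y)-\delta|\le4\bigl(q(\mcP_X)+q(\mcP_Y)\bigr)\le8\epsilon,
\]
and so \eqref{eqn:original} holds.
\end{theorem}

The idea is that the functions $\pi\mapsto D(\pi)$ and $\pi\mapsto D(\hat\pi)$ are uniformly close, so a minimizer of the second nearly minimizes the first. The proof is in Appendix \ref{app:main}. Uniformly close functions also have close minimum values, and this gives \cite[Theorem 5]{cmn}; see Appendix \ref{app:coarse}.

\begin{theorem}\label{thm:coarse}
For all $m$-pointed mm-spaces $(X,\mcP_X)$ and $(Y,\mcP_Y)$,
\[
|\dgw(X,Y)-\dgw(X^m,Y^m)|\le2\bigl(q(\mcP_X)+q(\mcP_Y)\bigr).
\]
Consequently, the minimum of the left side over $m$-pointed partitions is at most $2(q_m(X)+q_m(Y))$.
\end{theorem}

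\section{Examples}\label{sec:examples}

\paragraph{Sharpness of the Error Bound.}
Theorem \ref{thm:main} ignores the local alignment step. The next result shows that taking this step into account cannot improve the constants.

\begin{proposition}\label{prop:sharp}
For every $c<8$ there exist an integer $m$, fully supported $m$-pointed mm-spaces with blocks of diameter $1$, and an optimal global alignment for which the qGW algorithm gives $\delta-\dgw(X,Y)>c$.
\end{proposition}

Since $q(\mcP_X),q(\mcP_Y)\le1$ for these spaces, neither the $4$ nor the $8$ in Theorem \ref{thm:main} can be lowered. In particular, the first term of \eqref{eqn:original} can be deleted, but the second cannot. The construction, given in Appendix \ref{app:sharp}, has several optimal global alignments and selects an unfavorable one.

\paragraph{The Notion of Isomorphism.}
Let $X=\{a_0,\dots,a_m\}$ have all nonzero distances equal to $1$ and pairwise distinct positive masses. Its only measure-preserving isometry is the identity. Take the blocks $\{a_0,a_1\},\{a_2\},\dots,\{a_m\}$. Representing the first block by $a_0$ or by $a_1$ gives two spaces that are not isomorphic in the sense of \cite{cmn}, yet are at distance zero by Theorem \ref{thm:metric}. The argument in \cite{cmn} treats the set of quantization couplings as closed, whereas being anchored need not survive a limit.

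For $m\ge2$ the converse also fails. Keep the representatives $a_1,\dots,a_m$ and move $a_0$ from the block of $a_1$ to that of $a_2$. The two spaces are isomorphic in the sense of \cite{cmn}, but they are not block isomorphic, so their distance is positive. Neither example affects the error bounds.

\section{Discussion}

The guarantee for the qGW algorithm comes entirely from its global step. It therefore holds unchanged when the local couplings are found by recursion or from features. The proof also tolerates an inexact global solver: if $D(\mu_m)\le\dgw(X^m,Y^m)+\tau$, then the middle inequality of \eqref{eqn:chain}, and with it the final bound, acquires an additive $\tau$. By Proposition \ref{prop:sharp}, a better guarantee would need further information, such as geometric assumptions on the spaces or a rule for choosing the representatives.

\appendix

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:glue}}\label{app:glue}

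Let $\alpha$ and $\beta$ be anchored local couplings of blocks $U,V$ and $V',W$, respectively. If $V\ne V'$, then $\alpha*\beta=0$. If $V=V'$, then $\mu_Y(V)\,(\alpha*\beta)$ is the gluing of $\alpha$ and $\beta$ with $\mu_V$ in place of $\mu_Y$, so it is a local coupling of $U$ and $W$. It is anchored, thanks to the summand in which $y$ is the representative of $V$.

By bilinearity, the gluing $\gamma$ of two quantization couplings is thus a nonnegative combination of anchored local couplings. For each pair of blocks $U^i,W^k$, the anchored local couplings form a convex set, which is nonempty because it contains the product measure. Collecting terms gives $\gamma=\sum_{i,k}c_{ik}\gamma_{ik}$, with $\gamma_{ik}$ an anchored local coupling of $U^i$ and $W^k$. Necessarily $c_{ik}=\gamma(U^i\times W^k)$, so the weights form the coupling $\hat\gamma$. \qed

\subsection{Proof of Theorem \ref{thm:metric}}\label{app:metric}

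The definition of $\dqgw$ is symmetric. Let $\mu$ and $\nu$ be quantization couplings of $X,Y$ and of $Y,Z$. The measure $\omega(x,y,z)=\mu(x,y)\nu(y,z)/\mu_Y(y)$, taken to be zero where $\mu_Y(y)=0$, has pairwise marginals $\mu$, $\nu$ and $\mu*\nu$. Minkowski's inequality in $L^2(\omega\otimes\omega)$, applied to $d_X-d_Z=(d_X-d_Y)+(d_Y-d_Z)$, gives
\[
D(\mu*\nu)\le D(\mu)+D(\nu).
\]
By Proposition \ref{prop:glue}, taking infima proves the triangle inequality.

The block couplings form a compact set, being a continuous image of a product of polytopes. The quantization couplings are dense in it: replace each $\mu_{ij}$ by $(1-t)\mu_{ij}+t\,\mu_{U^i}\otimes\mu_{V^j}$ and let $t\downarrow0$. Since $D$ is continuous, $\dqgw$ is the minimum of $D$ over block couplings.

A block isomorphism $\phi$ yields the block coupling $(\mathrm{id},\phi)_\#\mu_X$, on which $D$ vanishes. In particular, each space is at distance zero from itself. Conversely, suppose that the measures have full support and that a block coupling $\mu$ has $D(\mu)=0$. Any two pairs $(x,y),(x',y')$ in its support satisfy $d_X(x,x')=d_Y(y,y')$, so $x=x'$ exactly when $y=y'$. Given the marginals of $\mu$, its support is therefore the graph of a measure-preserving bijective isometry $\phi$. For each $i$, choose $j$ with $\mu_m(x^i,y^j)>0$. The support of $\mu_{ij}$ lies in the graph of $\phi$ and projects onto both $U^i$ and $V^j$. Hence $\phi(U^i)=V^j$. \qed

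\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $r=2(q(\mcP_X)+q(\mcP_Y))$. For any $\pi\in\mcC(\mu_X,\mu_Y)$, the definitions give
\[
D(\pi)=\bigl\|d_X(x,x')-d_Y(y,y')\bigr\|_\pi,
\qquad
D(\hat\pi)=\bigl\|d_X(\hat x,\hat x')-d_Y(\hat y,\hat y')\bigr\|_\pi .
\]
By the triangle inequality in $X$ and in $Y$, the two functions inside the norms differ pointwise by at most
\[
d_X(x,\hat x)+d_X(x',\hat x')+d_Y(y,\hat y)+d_Y(y',\hat y').
\]
Each summand depends on a single variable, so by \eqref{eqn:ecc} their norms are $q(\mcP_X)$, $q(\mcP_X)$, $q(\mcP_Y)$, $q(\mcP_Y)$. Minkowski's inequality yields
\begin{equation}\label{eqn:round}
|D(\pi)-D(\hat\pi)|\le r\qquad\text{for every }\pi\in\mcC(\mu_X,\mu_Y).
\end{equation}
Now take $\pi$ optimal for $X$ and $Y$. Since $\hat\mu$ is optimal for $X^m$ and $Y^m$,
\begin{equation}\label{eqn:chain}
D(\mu)\le D(\hat\mu)+r\le D(\hat\pi)+r\le D(\pi)+2r .
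\end{equation}
As $D(\pi)=\dgw(X,Y)\le D(\mu)$, this is the first claim. The second follows because the output of the algorithm has optimal projection, and $q(\mcP_X),q(\mcP_Y)\le\epsilon$ by \eqref{eqn:ecc}. \qed

\subsection{Proof of Theorem \ref{thm:coarse}}\label{app:coarse}

Every coupling $\mu_m$ of $X^m$ and $Y^m$ is a projection: use \eqref{eqn:block} with product measures as the local couplings. The minima over $\pi$ of the two functions in \eqref{eqn:round} are therefore $\dgw(X,Y)$ and $\dgw(X^m,Y^m)$, and they differ by at most $r$. For the last claim, choose partitions attaining $q_m(X)$ and $q_m(Y)$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

Let $m\ge5$ be odd and let $0<\eta<1$. The function $w(u)=\operatorname{dist}(u,8m\Z)$ is $8m$-periodic, takes values in $[0,4m]$, and is affine with slope $\pm1$ between consecutive multiples of $4m$. On $S=(\Z/m\Z)\times\{0,1,2\}$ define
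\[
d\bigl((i,s),(j,t)\bigr)=
\begin{cases}
|s-t|, & i=j,\\
8m+w\bigl(8(i+j)+s+t\bigr), & i\ne j.
\end{cases}
\]
This is a metric. A triangle whose vertices share their first coordinate lies on a line. One with three distinct first coordinates has all sides in $[8m,12m]$. In the remaining case, the two long sides differ by at most the short side, because $w$ is $1$-Lipschitz.

Let $X\subset S$ have blocks $\{(i,1),(i,2)\}$ with representatives $(i,2)$, and let $Y\subset S$ have blocks $\{(i,0),(i,1)\}$ with representatives $(i,0)$. In both spaces, give each representative mass $\eta/m$ and each point $(i,1)$ mass $(1-\eta)/m$. The coupling that fixes $(i,1)$ and sends $(i,2)$ to $(i,0)$ moves total mass $\eta$ through distance $2$. Since $|d(x,x')-d(y,y')|\le d(x,y)+d(x',y')$, it shows that
\[
\dgw(X,Y)\le4\sqrt\eta .
\]

For the global step, note that $w(u)\equiv\pm u\pmod 8$ for integers $u$. Thus all nonzero distances in $X^m$ are congruent to $4$ modulo $8$, while all distances in $Y^m$ are divisible by $8$. Two independent points of $X^m$ are distinct with probability $1-1/m$, so every coupling of $X^m$ and $Y^m$ has $D^2\ge16(1-1/m)$. Put $h=(m+1)/2$, so that $2h\equiv1\pmod m$. The map $(i,2)\mapsto(i+h,0)$ changes the distance between representatives $i\ne j$ by
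\[
\bigl|w(8(i+j)+4)-w(8(i+j)+8)\bigr|\le4 .
\]
It therefore induces an optimal coupling, which we take as $\mu_m$.

Each local alignment problem has a unique solution, of cost zero, which pairs the two representatives with each other and the two other points with each other. So the output sends $(i,1)$ to $(i+h,1)$. For $i\ne j$, it changes the distance between $(i,1)$ and $(j,1)$ by
\[
|w(8k+2)-w(8k+10)|,\qquad\text{where } k\in\{0,\dots,m-1\},\quad k\equiv i+j \pmod m .
\]
This equals $8$ unless the interval $(8k+2,8k+10)$ contains $4m$ or $8m$, which excludes at most two values of $k$. For independent uniform $i$ and $j$, the probability that $i=j$ or that $k$ is excluded is at most $3/m$. Hence $\delta^2\ge64(1-\eta)^2(1-3/m)$, and
\[
\delta-\dgw(X,Y)\ge8(1-\eta)\sqrt{1-3/m}-4\sqrt\eta .
\]
The right side tends to $8$ as $m\to\infty$ and $\eta\to0$. \qed

\end{document}
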